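# The Price of Indifference in Matching Markets with One-Way Information

Claude

*Autonomous unpublished manuscript*

## Abstract

In a matching market with $N$ players, $K$ arms and tied preferences, Kong et al. (2025) obtain stable regret $O(NK\log T/\Delta^2)$, where $T$ is the horizon and $\Delta$ is the smallest non-zero preference gap. Strict preferences allow $O(K\log T/\Delta^2)$. We show that for *one-way* policies in markets with $N\le K\le 2N$, the extra factor $N$ is necessary up to a factor $\log^2N$. A policy is one-way if, when all arms share a ranking, no player's actions depend on the data of lower-ranked players. This class contains the centralized algorithm of Kong et al. and every algorithm in which players see only their own outcomes. Any guarantee $B\log T/\Delta^2+\mathrm{poly}(N,\log T)$ that such a policy gives uniformly over markets and horizons must have $B=\Omega(N^2/\log^2N)$. The bound is worst-case, with $\Delta$ polynomially small in $T$, and does not cover policies that pass information upward. We complement it with an algorithm for all markets with $N\le K$ in which players see only their own outcomes. Its regret is $O(NK\log T/\Delta^2)$ plus a gap-free term polynomial in $N$, $K$ and $\log T$. Under this feedback, the previous guarantee with ties was exponential in $1/\Delta$.

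## 1 Introduction

A matching between two sides of a market is stable if no two participants would both gain by leaving their partners for each other (Gale & Shapley, 1962). When one side must learn its preferences from noisy experience, finding a stable matching becomes a bandit problem (Das & Kamenica, 2005; Liu et al., 2020). The learning side is modeled as players and the other side as arms.

Most of this literature assumes strict preferences. Kong et al. (2025) allow ties, and their algorithm AE-AGS has stable regret $O(NK\log T/\Delta^2)$. It needs either a central platform or public observation of all matches. With strict preferences, $O(K\log T/\Delta^2)$ is achievable with neither (Zhang et al., 2022). Kong et al. leave the hardness of the problem under indifference open.

We ask whether their guarantee can be improved in the same two ways, by weakening the feedback and by removing the factor $N$. We show that the first improvement is possible, and that the two together are not.

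**Lower bound.** Suppose all arms rank the players in the same order. A player who sees only its own outcomes then learns nothing about the players below it. We call any policy with this information pattern *one-way*, even if it has shared randomness and free downward communication. For $N\le K\le2N$, a uniform guarantee for a one-way policy needs a coefficient $\Omega(N^2/\log^2N)$ on $\log T/\Delta^2$ (Theorem 4.1 and Corollary 4.2). With strict preferences the coefficient $O(N)$ suffices. To our knowledge, this is the first separation between tied and strict preferences for the stable regret studied by Kong et al. Centralized AE-AGS is one-way, so its analysis is also nearly tight in these markets.

**Upper bound.** Players who see only their own outcomes can achieve the coefficient $O(NK)$ in every market, with ties on both sides (Theorem 5.1). The price is a gap-free additive term $O(N^4K^2\log^2T\log\log T)$.

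The lower bound is a worst-case statement, since the gap of the hard market shrinks polynomially with $T$. It says nothing about policies that pass information upward, such as a general central planner or the decentralized AE-AGS with public matches.

**Table 1:** Comparison of related results. Gap-free additive terms are omitted. "Private" means that each player sees only its own acceptance and reward.

| Reference | Stable regret | Information | Preferences |
|---|---|---|---|
| Sankararaman et al. (2021) | $\Omega(N\log T/\Delta^2)$ | private | strict |
| Zhang et al. (2022) | $O(K\log T/\Delta^2)$ | private | strict |
| Basu et al. (2021) | $O(K\log^{1+\epsilon}T+2^{O(\Delta^{-2/\epsilon})})$ | private | ties allowed |
| Kong et al. (2025) | $O(NK\log T/\Delta^2)$ | platform or public matches | ties allowed |
| Corollary 4.2, $K\le2N$ | $\Omega\big(\frac{N^2}{\log^2N}\log T/\Delta^2\big)$, worst case | one-way, including private | ties allowed |
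| Theorem 5.1 | $O(NK\log T/\Delta^2)$ | private | ties allowed |

## 2 Related Work

For strict preferences, Liu et al. (2020) combine upper confidence bounds (UCB) with the Gale-Shapley algorithm. Zhang et al. (2022) and Kong & Li (2023) reach $O(K\log T/\Delta^2)$, and Kong et al. (2024) obtain $O(N^2\log T/\Delta^2+K\log T/\Delta)$. Kong et al. (2025) observe that the phased algorithm of Basu et al. (2021) tolerates ties. Lin et al. (2024) study ties under a different benchmark, each player's *best* stable reward, and prove approximation bounds and a regret trade-off for it.

The $\Omega(N\log T/\Delta^2)$ bound of Sankararaman et al. (2021) makes many explorers displace a single victim. Basu (2025) and Xu et al. (2026) give instance-dependent asymptotic lower bounds for strict preferences. The closest argument to our last step is that of Uba & Yamaguchi (2026). In their sleeping model, the environment changes which arm is available, so the victim is displaced separately for each such arm. In our model every arm is always present. Our main task is to make ties force a changing vacancy, however the policy schedules its exploration.

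Our gadgets are in the spirit of the simulation of circuits by stable matchings (Mayr & Subramanian, 1992). Our algorithm borrows index assignment from Sankararaman et al. (2021), and signalling by deliberate collisions from Boursier & Perchet (2019) and Zhang et al. (2022).

## 3 Problem Setting

There are players $p_1,\dots,p_N$ and $K\ge N$ arms. Player $p$ has an unknown value $\mu_{p,a}\in(0,1]$ for arm $a$. Each arm ranks the players. Ties are allowed on both sides.

In each of $T$ rounds, every player proposes to one arm or stays idle. Each arm accepts a best proposer, breaking ties uniformly at random. An accepted player receives an independent 1-subgaussian reward with mean $\mu_{p,a}$, and all other players receive 0. Policies know $N$, $K$ and $T$. Under **private feedback**, a player observes only whether it was accepted and its own reward.

A matching is *stable* if no player and arm strictly prefer each other to their assignments, with being unmatched ranked last. The *benchmark* $\underline\mu_p$ is the smallest value that $p$ receives in a stable matching. If $X_p(t)$ is its reward in round $t$, its stable regret is
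$$Reg_p(T)=T\underline\mu_p-\mathbb E\sum_{t=1}^TX_p(t).$$
Let $U(T)$ be the expected number of rounds with an unstable matching. Then $Reg_p(T)\le U(T)$. The *gap* of a market is the smallest non-zero difference $|\mu_{p,a}-\mu_{p,a'}|$.

Let $\mathcal E_{N,K}$ be the class of markets with unit-variance Gaussian rewards, at least one such non-zero difference, and the common arm ranking $p_1\succ\dots\succ p_N$. In these markets the stable matchings are exactly the outcomes of *serial dictatorship*: each player in turn takes any best remaining arm.

**Definition 3.1.** A policy is **one-way** if, on $\mathcal E_{N,K}$, each action of $p_i$ is a function of a shared random seed and of the past actions, acceptances and rewards of $p_1,\dots,p_i$.

**Definition 3.2.** A policy is **$H$-bounded** at horizon $T$ if, in every market of $\mathcal E_{N,K}$, every player has $Reg_p(T)\le H/\Delta^2$, where $\Delta$ is the gap of that market.

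Every private-feedback algorithm is one-way, and so is centralized AE-AGS (Appendix A). Since $\Delta\le1$, a guarantee $B\log T/\Delta^2+H_0$ makes a policy $(B\log T+H_0)$-bounded.

## 4 Lower Bound for One-Way Policies

The hard market has three tiers. At the top, *holders* occupy all but one arm of a fixed core. In the middle, *explorers* must test whichever arm is left vacant. At the bottom, a *victim* needs that vacancy. If the vacancy visits about $N$ different arms, then about $N^2$ player-arm pairs must be tested, one at a time and all at the victim's expense.

Two obstacles must be overcome. First, although each tied holder has to try all of its options, the holders can switch in unison and produce only two different vacancies. We prevent this by randomly wiring the players *below* each tied holder, which a one-way policy cannot anticipate. Second, a holder that earns more than its benchmark can afford to step aside and create extra vacancies. We make this surplus too small to matter.

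Set
$$L=\lceil2\log_2N\rceil,\qquad q=\Big\lfloor\frac{N}{4L+2}\Big\rfloor,\qquad n=N-q(2L+1)\ge\frac N2,\qquad\delta=T^{-1/3}.$$

**Arms.** For each *chain* $k\in[q]$ there is an *outlet* $o_k$, and two arms $u^0_{k,l},u^1_{k,l}$ at each level $l\in[L]$. These $q(2L+1)$ arms form the *core*. There are also home arms $b_1,\dots,b_n$ and $K-N$ further arms.

The market depends on bits $\sigma_{k,l}\in\{0,1\}$ and on a permutation $\tau$ of $[q]$. Write
$$y_{k,l}=u_{k,l}^{\sigma_{k,l}},\qquad z_{k,l}=u_{k,l}^{1-\sigma_{k,l}},\qquad G=\{o_1,\dots,o_q,\ y_{\tau(q),L}\}.$$

**Players.** Every value not listed below is $1/4$.

| Player | Values |
|---|---|
| gate $g_{k,l}$ | $1$ for $y_{k,l-1}$ if $l\ge2$; $\ 1-\delta$ for $u^0_{k,l}$ and $u^1_{k,l}$ |
| router $r_{k,l}$ | $1$ for $z_{k,l}$; $\ 1-\delta$ for $o_k$ |
| selector $s_m$, $2\le m\le q$ | $1$ for $y_{\tau(m-1),L}$; $\ 1-\delta$ for $y_{\tau(m),L}$ and $o_{\tau(m)}$ |
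| explorer $e_i$, $i\in[n]$ | $1/2$ for $b_i$; $\ 1/2-\Delta$ for every outlet |
| victim $v$ | $1$ for every arm of $G$ |

The common ranking lists the level-1 gates, the level-1 routers, the level-2 gates, the level-2 routers, and so on. It continues with $s_2,\dots,s_q$, the explorers and finally $v$. Call this market $\mu^{\sigma,\tau}$. When $\Delta\le\delta\le1/8$, its gap is $\Delta$.

Gates, routers and selectors are the **holders**. They are one fewer than the core arms. An arm is **good** for a holder if the holder values it at $1-\delta$ or more.

Chain $k$ is **open** in a round if $g_{k,l}$ is matched with $y_{k,l}$ for every $l$. In a stable matching, the holders leave vacant the outlet of the first open chain in the order $\tau(1),\dots,\tau(q)$, if there is one. Ties force each chain to be open in many rounds. Because a gate cannot see its own bit $\sigma_{k,l}$, few chains are open at the same time. Hence many different outlets become the vacancy.

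### 4.1 Theoretical Results

**Theorem 4.1.** *There are absolute constants $c>0$ and $N_0$ with the following property. Let $K\ge N\ge N_0$, $H\ge N$ and $\log T\ge1500\log N\log H$. For every one-way policy that is $H$-bounded at horizon $T$, and every $\Delta\in[T^{-9/20},T^{-3/8}]$, some market of $\mathcal E_{N,K}$ with gap $\Delta$ has*
$$Reg_{p_N}(T)\ge c\,\frac{N^2}{\log N\,\log H}\cdot\frac{\log T}{\Delta^2}.$$

The assumed guarantee enters only through $\log H$. This is $O(\log N+\log\log T)$ when $H$ is polynomial in $N$ and $\log T$.

**Corollary 4.2.** *For each $a\ge1$ there is $c_a>0$ such that the following holds for all sufficiently large $N$ and all $N\le K\le2N$. Suppose that for every horizon $T\ge16$, some one-way policy satisfies*
$$\max_pReg_p(T)\le\frac{B\log T}{\Delta^2}+(N\log T)^a$$
*on all of $\mathcal E_{N,K}$, with $B$ independent of $T$. Then $B\ge c_aN^2/\log^2N$.*

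Both proofs are in Appendix B. On the tie-free markets of $\mathcal E_{N,K}$, a guarantee of this form holds with $B=O(K)$ under private feedback (Proposition A.1). The larger coefficient is therefore caused by indifference.

## 5 Decentralized Setting with Private Feedback

We now allow arbitrary arm rankings, which may contain ties and are unknown to the players. Under indifference the matching may have to keep changing, and a player cannot see when an arm it wants is released. We let the players agree in advance on when to look again.

Set $\beta=\lceil\log_2(\log_2T+4)\rceil$, $\rho=\lceil2\log_2T\rceil$ and $F=N^2+N^3K\beta\rho$. Time is divided into *frames* of $F$ rounds. In each frame a player is either *asleep* on its arm $m_p$ or *awake*.

Let $n_{p,a}$ count the frames that $p$ has slept on $a$, and let $\hat\mu_{p,a}$ be its mean reward in those frames. Put
$$\mathrm{UCB}_{p,a}=\hat\mu_{p,a}+\sqrt{6\log T/(Fn_{p,a})},$$
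which is $\infty$ when $n_{p,a}=0$. The *grade* of $(p,a)$ is the least integer $\lambda\ge0$ with $n_{p,a}<2^\lambda$.

**Algorithm 1** (from the view of player $p$)

1. In the first $N$ rounds, propose to the first arm until accepted, and then stay idle. The round of acceptance is $p$'s index.
2. Set the wake-up frame $w_p=1$ and the calendar $C_p=\emptyset$.
3. In each frame $f<w_p$, sleep: propose to $m_p$ throughout and update the statistics.
4. In frame $f=w_p$, do the following.
   - **Match.** Rank the arms by UCB, breaking ties arbitrarily. For $N^2$ rounds, propose to the best arm that has not rejected $p$ in this frame. Let $m_p$ be the final arm, and let $\lambda_p$ be the grade of $(p,m_p)$.
   - **Communicate.** Run $N$ passes of Algorithm 2. After each pass, replace $\lambda_p$ by the minimum of $\lambda_p$ and the values heard.
   - **Schedule.** Let $\kappa=\min C_p$, with $\min\emptyset=\infty$, and let $W(\lambda)=\min\{\kappa,f+1+2^\lambda\}$. Set $w_p=W(\lambda_p)$. Add $W(\lambda)$ to $C_p$ for each $\lambda$ heard in the last pass. Then delete all entries that are at most $w_p$.

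**Algorithm 2** (one communication pass)

For each sender index, receiver index and arm $a$, reserve $\beta$ blocks of $\rho$ rounds. Slots with equal indices are unused. Awake players are idle except as follows.

1. An awake sender $p$ writes $\lambda_p+1$ with $\beta$ bits. It proposes to $a$ throughout each block whose bit is 1.
2. An awake receiver proposes to $a$ throughout. It reads a block as 1 if it is rejected at least once in that block.
3. The receiver discards the all-zero and all-one words. Otherwise it hears the number read, minus one.

### 5.1 Theoretical Results and Discussions

**Theorem 5.1.** *Let $T\ge16$ and $N\le K$. In every market with gap $\Delta$, Algorithm 1 uses only private feedback and satisfies, for every player $p$,*
$$Reg_p(T)\le U(T)\le\frac{72NK\log T}{\Delta^2}+O\big(N^4K^2\log^2T\,\log\log T\big).$$
*If every player is indifferent among all arms, the first term is absent.*

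The proof is in Appendix C. We have not optimized the additive term. It dominates when $\Delta$ is fixed and $T\to\infty$, but it is of the form that Corollary 4.2 permits. Thus for $N\le K\le2N$, allowing an additive term $(N\log T)^a$ with a fixed large $a$, the best coefficient of $\log T/\Delta^2$ under private feedback lies between $\Omega(N^2/\log^2N)$ and $O(N^2)$.

## 6 Conclusion

The $NK\log T/\Delta^2$ term of Kong et al. (2025) can be achieved without a platform or public matches. In balanced markets, no one-way policy can lower its worst-case coefficient by more than $O(\log^2N)$. A larger improvement must let the data of low-ranked players change the actions of high-ranked ones. We leave open the remaining logarithms, the dependence on $K$ when $K\gg N$, and whether the separation persists for gaps outside the range of Theorem 4.1.

## A Discussion of Existing Algorithms

Consider centralized AE-AGS under a common ranking, with proposals processed in the order of that ranking. Every arm proposes to $p_1$, who keeps one arm using its own counts and comparisons. The other arms go on to $p_2$, and so on. This policy is one-way. So is centralized UCB (Liu et al., 2020), and more generally any platform that runs Gale-Shapley on rankings that each player computes from its own history.

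For the separation we need the strict-preference bound with an explicit additive term. The following is a simple special case of the layered approach of Zhang et al. (2022).

**Proposition A.1.** *On the tie-free markets of $\mathcal E_{N,K}$, a private-feedback algorithm achieves $U(T)=O(K\log T/\Delta^2+N^2K\log T)$.*

*Proof.* Maintain a prefix of *committed* players. Each of them always proposes to its own arm, and the other players know these arms. In phase $s=1,2,\dots$, the uncommitted players cycle $2^s$ times through the remaining arms, using their ranks as offsets to avoid collisions.

The phase ends with $N$ checks. In a check, the highest uncommitted player commits to a remaining arm if that arm's confidence interval lies above those of all other remaining arms. The radius after $x$ samples is $\sqrt{6\log T/x}$. The uncommitted players then take turns proposing once to every arm. This reveals the committed arms within $NK$ rounds.

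On the event of Lemma D.1, all commitments are correct, and everyone has committed by the end of the first phase with $2^s>96\log T/\Delta^2$. Exploration therefore takes $O(K\log T/\Delta^2)$ rounds. There are $O(\log T)$ phases, each with $N^2K$ rounds of checks. The failure event contributes at most $2NK/T$. ∎

## B Proof of Theorem 4.1

Throughout, $N$ exceeds a sufficiently large absolute constant. Then $L\le3\log N$, so the hypotheses give
$$H^{5L}\le T^{0.01},\qquad N\le H\le T^{0.001},\qquad T^{3/4}\le\Delta^{-2}\le T^{0.9}.$$
Put $d=\lceil12\log_2H\rceil$.

We couple all markets as follows. The $s$-th match of a pair $(p,a)$ yields the reward $\mu_{p,a}+\xi_{p,a,s}$, where the $\xi$'s are independent standard Gaussians. Let $\omega$ be the seed. Whether a player is accepted depends only on its own action and those of higher players. Induction on the round therefore gives:

> **Prefix property.** The joint trajectory of the first $j$ players is a function of $\omega$ and their reward sequences. In particular, it does not depend on the values of lower players.

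Call a round **regular** if every holder is matched with a good arm and the one core arm that no holder occupies, called the **vacancy**, lies in $G$. Let $I$ be the number of irregular rounds. Let $V_k$ be the number of rounds in which $k$ is the first open chain in the order $\tau$. For a fixed market, put $\alpha_k=\mathbb P(V_k\ge2T^{0.98})$.

By Lemma B.5, we can fix $\sigma$ and $\tau$ with $\sum_k\alpha_k\ge q/(4d)$. Let $Q_{i,k}$ count the matches of $e_i$ with $o_k$. Lemma B.6 gives, for every $i$,
$$2\Delta^2\sum_k\mathbb EQ_{i,k}\ge\frac{0.07\,q\log T}{4d}-2q\ge\frac{q\log T}{100d},$$
where we used $\log T/d\ge80\log N$.

By Lemma B.2, the expected number of these matches that fall in irregular rounds is at most $\mathbb EI\le T^{3/4}\le\Delta^{-2}$. So each explorer is matched with an outlet in at least $q\log T/(400d\Delta^2)$ regular rounds in expectation.

In a regular round, only the vacancy is available in $G$. Hence at most one explorer is matched with an outlet, and when one is, the victim's mean reward is at most $1/4$. The victim's benchmark is 1 by Lemma B.1, and it has no larger value. Therefore
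$$Reg_v(T)\ge\frac34\cdot\frac{n\,q\log T}{400\,d\,\Delta^2}.$$
The theorem follows from $n\ge N/2$, $q=\Omega(N/\log N)$ and $d=O(\log H)$. ∎

*Proof of Corollary 4.2.* We may assume $B\le N^2$. Take $T=\lceil e^N\rceil$, $H=N^{3a+4}$ and $\Delta=T^{-2/5}$. For large $N$, the policy is $H$-bounded, the hypotheses of Theorem 4.1 hold, and $(N\log T)^a\le\Delta^{-2}$. Thus $B\ge cN^2/((3a+4)\log^2N)-1$. ∎

In the lemmas, $\mu^\circ$ denotes the market $\mu^{\sigma,\tau}$ with the explorers' values for outlets lowered to $1/4$. Its gap is $\delta$. By the prefix property, the holders behave identically in the two markets.

**Lemma B.1.** *In every stable matching of $\mu^{\sigma,\tau}$ or $\mu^\circ$, each holder has a good arm, the vacancy lies in $G$, each $e_i$ has $b_i$, and $v$ has the vacancy. The benchmarks are therefore at least $1-\delta$ for holders, $1/2$ for explorers and $1$ for $v$.*

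*Proof.* Run serial dictatorship, and assume inductively that all earlier holders took good arms.

- The arms $u^0_{k,l}$ and $u^1_{k,l}$ are good for no player above $g_{k,l}$, so they are free at its turn.
- Router $r_{k,l}$ takes $z_{k,l}$ unless $g_{k,l}$ took it. If $g_{k,l}$ takes $z_{k,l}$, then every later gate $g_{k,l'}$ finds $y_{k,l'-1}$ free and takes it. So at most one router in the chain needs $o_k$, and it finds $o_k$ free.
- After all gates and routers, chain $k$ has one free arm. This is $o_k$ if the chain is open and $y_{k,L}$ otherwise. No selector above $s_m$ has a good arm in chain $\tau(m)$, so $s_m$ finds a good arm.

Each core arm outside $G$ is the unique favorite of some holder, so a holder occupies it. Thus the vacancy lies in $G$. The explorers then take their home arms, and $v$ takes the vacancy. ∎

**Lemma B.2.** *For all $\sigma$ and $\tau$, we have $\mathbb EI\le T^{3/4}$.*

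*Proof.* Since $I$ depends only on the holders, we may work in $\mu^\circ$, where all regrets are at most $H/\delta^2$. Let $D$ count the rounds in which a given holder is not matched with a good arm. Its expected total reward is at most $T-\frac34\mathbb ED$, and its benchmark is at least $1-\delta$. Hence $\mathbb ED\le\frac43(H/\delta^2+\delta T)$.

In any other irregular round, holders occupy all of $G$, and $v$ loses at least $3/4$. There are at most $\frac43H/\delta^2$ such rounds in expectation. Summing gives $\mathbb EI\le\frac43N(H+1)T^{2/3}\le T^{3/4}$. ∎

**Lemma B.3.** *In a regular round:*

*(a) if $g_{k,L}$ is matched with $y_{k,L}$, then chain $k$ is open;*

*(b) if $k$ is the first open chain in the order $\tau$, then the vacancy is $o_k$.*

*Proof.* Every core arm outside $G$ is occupied by a holder for whom it is good.

(a) For $2\le l\le L$, the arm $y_{k,l-1}$ is good only for $g_{k,l-1}$ and $g_{k,l}$. So if $g_{k,l}$ is on $y_{k,l}$, then $g_{k,l-1}$ is on $y_{k,l-1}$. Apply this from $l=L$ downward.

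(b) Each $z_{k,l}$ must be occupied by $r_{k,l}$, so no router is on $o_k$. Write $k=\tau(m)$. For $j<m$, part (a) shows that $y_{\tau(j),L}$ is not held by its gate. It is therefore held by $s_j$ or $s_{j+1}$. There is no $s_1$, so by induction on $j$ it is held by $s_{j+1}$. In particular $s_m$, if it exists, is not on $o_k$. The arm $o_k$ is good for no other holder. ∎

Let $Y_{k,l}$ and $Z_{k,l}$ count the matches of $g_{k,l}$ with $y_{k,l}$ and $z_{k,l}$, respectively.

**Lemma B.4.** *For all $\sigma,\tau,k,l$ and all $x\ge T^{0.99}$,*
$$\mathbb P\big(Y_{k,l}<x,\ Z_{k,l}\ge H^4x\big)\le2/H.$$

*Proof.* Let $\varepsilon=1/(H\sqrt x)\le\delta/2$. Form a market $\mu'$ from $\mu^\circ$ by two changes:

- raise the value of $g_{k,l}$ for $y_{k,l}$ by $\varepsilon$;
- lower the value of $r_{k,l}$ for $o_k$ to $1/4$.

The gap of $\mu'$ is $\varepsilon$. Among the players above $r_{k,l}$ we have only broken a tie, so under serial dictatorship they still take good arms. Gate $g_{k,l}$ now never takes $z_{k,l}$. Hence $r_{k,l}$ has benchmark 1, and it loses at least $3/4$ whenever the gate occupies $z_{k,l}$. Thus $\mathbb E'Z_{k,l}\le\frac43H/\varepsilon^2=\frac43H^3x$. By Markov's inequality, the event in the lemma has probability at most $4/(3H)$ in $\mu'$.

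By the prefix property, this event is determined by $\omega$, the first $\lfloor x\rfloor$ rewards of the pair $(g_{k,l},y_{k,l})$, and the other reward sequences of the players down to $g_{k,l}$. Of these, only the $\lfloor x\rfloor$ rewards have different laws in the two markets. By Pinsker's inequality, the two probabilities differ by at most $\sqrt{x\varepsilon^2/4}=1/(2H)$. ∎

**Lemma B.5.** *There are $\sigma$ and $\tau$ with $\sum_k\alpha_k\ge q/(4d)$.*

*Proof.* Draw $\sigma$ and $\tau$ uniformly and independently of everything else. Put $x_l=TH^{-5l}$ and $M=x_L\ge T^{0.99}$. Fix a chain $k$.

*Step 1: the chain is often open.* Set $Y_{k,0}=T$. In a regular round, $g_{k,1}$ is on one of its two level-1 arms. For $l\ge2$, gate $g_{k,l}$ is on one of its two level-$l$ arms in every regular round in which $g_{k,l-1}$ occupies $y_{k,l-1}$. Therefore
$$Y_{k,l}+Z_{k,l}\ge Y_{k,l-1}-I\qquad(l\in[L]).$$
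Suppose $I\le M/4$, and let $l$ be the first level with $Y_{k,l}<x_l$, if there is one. Then $Z_{k,l}\ge(H^5-2)x_l\ge H^4x_l$. Lemmas B.2 and B.4 now give
$$\mathbb P\big(I>M/4\ \text{ or }\ Y_{k,L}<M\big)\le\frac{4T^{3/4}}M+\frac{2L}H\le\frac14.$$
By Lemma B.3(a), with probability at least $3/4$ the chain is open in at least $3M/4$ rounds.

*Step 2: few chains are open together.* The values of the level-$l$ gates, and of all players above them, involve only bits of levels below $l$. Condition on these bits and on $\omega$ and $\xi$. The trajectories of the level-$l$ gates are then fixed, while the level-$l$ bits remain independent and uniform. So in a given round, any $d$ specified level-$l$ gates are all on their $y$-arms with conditional probability at most $2^{-d}$. Multiplying over the levels, $d$ specified chains are all open with probability at most $2^{-Ld}$.

Call a round *crowded* if at least $d$ chains are open. Since $q\le N\le2^{L/2}$, a given round is crowded with probability at most
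$$q^d2^{-Ld}\le2^{-Ld/2}\le H^{-6L}.$$
The expected number of crowded rounds is thus at most $MH^{-L}$. With probability at least $3/4$ there are at most $M/4$ of them.

*Step 3: the chain is often first.* Let $S$ be the set of uncrowded rounds in which chain $k$ is open. Steps 1 and 2 give $\mathbb P(|S|\ge M/2)\ge1/2$.

The set of open chains in each round is determined by $(\sigma,\omega,\xi)$ and does not depend on $\tau$. Condition on a value of this triple with $|S|\ge M/2$. In each round of $S$, chain $k$ is first with probability at least $1/d$. The fraction of $S$ in which it is first lies in $[0,1]$ and has mean at least $1/d$. So this fraction is at least $1/(2d)$ with probability at least $1/(2d)$.

Consequently $\mathbb P(V_k\ge M/(4d))\ge1/(4d)$. Moreover $M/(4d)\ge2T^{0.98}$. Sum over $k$ and choose $\sigma,\tau$ attaining at least the average. ∎

**Lemma B.6.** *For all $\sigma,\tau,i,k$, we have $2\Delta^2\,\mathbb EQ_{i,k}\ge0.07\,\alpha_k\log T-2$.*

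*Proof.* Let $A$ be the event that there are at least $T^{0.98}$ regular rounds in which the vacancy is $o_k$ and $e_i$ is matched with $b_i$.

We first bound $\mathbb P(A)$ from below. Let $D_i$ count the regular rounds in which $e_i$ is not matched with $b_i$. In each such round, either $e_i$ takes an outlet and $v$ loses at least $3/4$, or $e_i$ itself loses at least $1/4$. Neither player has a value above its benchmark. Hence $\mathbb ED_i\le(\frac43+4)H/\Delta^2\le6T^{0.901}$.

By Lemma B.3(b), if $V_k\ge2T^{0.98}$ and $A$ fails, then $I+D_i\ge T^{0.98}$. Markov's inequality and Lemma B.2 give
$$\mathbb P(A)\ge\alpha_k-T^{-0.07}.$$

Now form a market $\mu'$ from $\mu^{\sigma,\tau}$ by two changes:

- raise the value of $e_i$ for $o_k$ to $1/2+\Delta$;
- give $v$ value 1 on $(G\setminus\{o_k\})\cup\{b_i\}$ and value $1/4$ elsewhere.

The gap is still $\Delta$. Under serial dictatorship, if the vacancy is $o_k$, then $e_i$ takes it and $v$ gets $b_i$. Otherwise all explorers stay home and $v$ gets the vacancy. So $v$ has benchmark 1 in $\mu'$. It loses at least $3/4$ in every round counted by $A$, and therefore
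$$\mathbb P'(A)\le\frac{4H}{3\Delta^2T^{0.98}}\le T^{-0.07}.$$

The event $A$ concerns only the first $N-1$ players. By the prefix property, they run the same policy in two environments that differ in one mean, by $2\Delta$. Lemma D.2 yields
$$2\Delta^2\,\mathbb EQ_{i,k}\ge(\alpha_k-T^{-0.07})\cdot0.07\log T-\log2\ge0.07\,\alpha_k\log T-2.\qquad∎$$

## C Proof of Theorem 5.1

Let $\mathcal F$ be the event that a confidence interval fails, or that in some communication block a sender loses all $\rho$ tie-breaks against the receiver. By Lemma D.1 and a union bound, $\mathbb P(\mathcal F)\le2NK/T^2+1/T$. So $\mathcal F$ contributes $O(NK)$ to $U(T)$. The rest of this appendix assumes that $\mathcal F$ does not occur.

Call a frame *quiet* if every player sleeps. By Lemma C.2, initialization and the non-quiet frames take $O(NKF\log T)$ rounds.

In a quiet frame the realized matching is $(m_p)_p$. Suppose that $(p,a)$ blocks it. By Lemma C.1(ii), $p$ did not rank $a$ above $m_p$ when it last woke. At that time,
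$$\mu_{p,m_p}+2\sqrt{\frac{6\log T}{Fn_{p,m_p}}}\ge\mathrm{UCB}_{p,m_p}\ge\mathrm{UCB}_{p,a}\ge\mu_{p,a}\ge\mu_{p,m_p}+\Delta.$$
So the current sleep of $p$ began with $Fn_{p,m_p}\le24\log T/\Delta^2$.

A sleep that begins with count $n_{p,a}$ lasts at most $\max\{1,2n_{p,a}\}$ frames. For each pair, the sleeps that begin below the threshold therefore cover at most $72\log T/\Delta^2+F$ rounds in total. Sum over the $NK$ pairs and use $F=O(N^3K\log T\log\log T)$. If all players are indifferent among all arms, no quiet frame has a blocking pair. ∎

**Lemma C.1.** *Sleeping players are never rejected. After every frame:*

*(i) the arms $m_p$ are distinct, and if $w_{p'}<w_p$, then $m_p$ strictly prefers $p$ to $p'$;*

*(ii) every arm above $m_p$ in $p$'s latest ranking equals $m_{p'}$ for some $p'$ with $w_{p'}\ge w_p$ whom that arm weakly prefers to $p$;*

*(iii) $C_p=\{w_{p'}:w_{p'}>w_p\}$.*

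*Proof.* We use induction on the frame $f$. In frame 1 nobody sleeps and all calendars are empty. In later frames, (i) shows that each sleeper beats every awake player at its own arm, so it is never rejected. By (iii), all awake players use the same $\kappa$, namely the earliest wake-up frame of a sleeper. New wake-up frames are at most $\kappa$.

*Matching step.* An accepted player proposes to the same arm again. So an arm that has a holder keeps one, and the holder's rank weakly improves. A player rejected by $N$ arms would require $N$ other holders. Hence there are at most $N(N-1)$ rejections. A round without rejections repeats until the step ends, so the step ends in a matching of all players. Each arm that rejected $p$ ends with a holder whom it weakly prefers to $p$.

*Communication step.* Call an arm *free* if no sleeper holds it. For distinct awake players, write $p'\to p$ if some free arm weakly prefers $p'$ to $p$.

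Grades are at most $\log_2T+1$, so messages lie in $[1,2^\beta-2]$. A receiver reads all ones on a sleeper's arm. On a free arm, it reads all zeros if the sender is asleep or strictly less preferred, and otherwise it reads the correct message. Thus $p$ hears $p'$ exactly when $p'\to p$.

After $N-1$ passes, $\lambda_p$ is the smallest initial grade among the players with a directed path to $p$, including $p$ itself. The last pass transmits these final values. Consequently,
$$p'\to p\quad\Longrightarrow\quad\lambda_p\le\lambda_{p'}\ \text{ and }\ w_p\le w_{p'}.\tag{1}$$

*Invariants for an awake player $p$.* If $w_{p'}<w_p$, then $p'$ is awake, because $w_p\le\kappa$. By (1), $p'\not\to p$. So every free arm, including $m_p$, strictly prefers $p$ to $p'$. This is (i).

An arm ranked above $m_p$ rejected $p$, and it weakly prefers its final holder $p'$ to $p$. Either $p'$ sleeps, and then $w_{p'}\ge\kappa\ge w_p$, or $p'\to p$ and (1) applies. This is (ii).

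Player $p$ already knows the sleepers' wake-up frames. If an awake $p'$ has $w_{p'}>w_p$, then $p\not\to p'$ by (1). Hence $p'\to p$, and $p$ hears $p'$ in the last pass. Every entry added to $C_p$ is some player's wake-up frame. This is (iii).

*Invariants for a sleeper $p$.* A player that now wakes before $p$ also did so before the frame, which preserves (i). The holders named in (ii) have $w_{p'}\ge w_p>f$, so they slept and are unchanged. New wake-up frames are at most $\kappa\le w_p$, which preserves (iii). ∎

**Lemma C.2.** *At most $1+NK(\log_2T+1)$ frames are not quiet.*

*Proof.* Call a sleep *full* if it is scheduled to last $2^\lambda$ frames, where $\lambda$ is the grade of its player-arm pair when it begins. We claim that every wake-up frame after the first immediately follows some full sleep.

A wake-up frame chosen by $p$ in frame $f$ is either $\kappa$, for which the claim holds by induction, or $f+1+2^{\lambda_p}<\kappa$. In the second case, $\lambda_p$ is the initial grade of a player $p'$ with a path to $p$. By (1), the final value $\lambda_{p'}$ is at least $\lambda_p$. It is also at most the initial grade of $p'$. So $\lambda_{p'}=\lambda_p$, and $p'$ begins a full sleep with $w_{p'}=w_p$. This proves the claim.

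A completed full sleep raises the grade of its pair. This happens at most $\log_2T+1$ times for each pair. ∎

## D Technical Lemmas

**Lemma D.1** (Corollary 5.5 of Lattimore & Szepesvári, 2020, with a union bound). *Consider $NK$ sequences of independent 1-subgaussian rewards, each with a fixed mean. With probability at least $1-2NK/T^2$, for every sequence and every $x\le T$, the average of the first $x$ rewards is within $\sqrt{6\log T/x}$ of the mean.*

**Lemma D.2** (divergence decomposition and data processing; Lattimore & Szepesvári, 2020, Lemma 15.1; Garivier et al., 2019). *Run one policy in two unit-variance Gaussian environments, with laws $\mathbb P$ and $\mathbb P'$, that differ only in the mean of one pair, by $\gamma$. Let $Q$ be the number of samples of that pair. For every event $A$ determined by the history,*
$$\frac{\gamma^2}2\,\mathbb EQ\ge\mathbb P(A)\log\frac1{\mathbb P'(A)}-\log2.$$
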